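\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rey}{\mathsf{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Measurement Selection for Three-Dimensional Turbulence:\\
The Optimal Tracking Error Is Set by Energy Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to absolute constants, how accurately a three-dimensional Navier--Stokes flow can be tracked from sequentially selected noisy linear measurements.
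Consider strong solutions on the unit torus with viscosity $\nu$ and mean energy dissipation rate at most $\eps$, observed through $n$ normalized scalar measurements per unit time with noise variance $\sigma^2$.
For large $n$ and large Reynolds number $\Rey=\eps^{1/3}/\nu$, the minimax time-averaged squared error is of order $\sigma^2\eps^2/(\nu^5n)=\sigma^2\nu\,\Rey^6/n$.
No higher norm of the flow and no measure of intermittency enters the constant.
The bound is attained by an explicit policy and nonlinear observer, neither of which knows the state.
It is uniform in the time horizon, and it holds for every trajectory of every Galerkin truncation with a constant independent of the ambient dimension.
Adaptation to the data is necessary: every design fixed in advance, even with knowledge of the force, is worse by a factor of order at least $\Rey$.
\end{abstract}

\section{INTRODUCTION}

Optimal experimental design asks where a limited supply of measurements should be spent \citep{chaloner}.
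For a dynamical system the answer moves with the state.
This is the idea behind targeted observations in weather prediction \citep{lorenz,bishop} and behind adaptive observation operators in filtering \citep{law}.

\citet{naumer} posed the problem for scalar linear measurements of a single trajectory, using the time-averaged trace of the Cram\'er--Rao bound as the cost.
They argued that when a system collapses onto few dimensions, the error of a well-chosen design should stop depending on the ambient dimension.
Their theory optimizes one measurement at a known state, for systems attracted to a smooth manifold.
Chaos, unknown states and the scaling with dimension are examined through simulation.
Their work thus raises a basic question: what error can the best policy achieve in a chaotic system of very high or infinite dimension, and which intrinsic quantity takes the place of that dimension?
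We answer it for the three-dimensional Navier--Stokes equations, the basic model of turbulence.

Much is known in two dimensions.
Finitely many modes determine the flow \citep{foias}, and nudging recovers it from coarse data \citep{azouani}, also under noise \citep{bessaih}.
For uniformly random point measurements, \citet{konen} prove a parametric rate and characterize the local minimax constant through an inverse information operator.

In three dimensions, the only control of the velocity gradient available a priori is the dissipation $\nu\iint|\nabla x|^2$, and the classical measures of instability call for more.
The bounds of \citet{ruelle} and \citet{lieb} on Lyapunov exponents involve $\iint|\nabla x|^{5/2}$.
\citet{cfmt} recover Landau's count of degrees of freedom after replacing the mean dissipation by a supremum.
With the true mean, the conditional dimension bound of \citet{gibbon} has exponent $4.8$ in place of Landau's $3$.
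The determining wavenumber of \citet{cheskidov} is bounded in terms of an intermittency dimension, and the assimilation theorem of \citet{biswas} requires a condition on the observed data.
We know of no earlier sharp error bound for noisy data in three dimensions whose constant depends on the flow only through its dissipation.

The following heuristic, which is not used in the proofs, explains why such a bound is possible.
A mode with growth rate $\lambda_j$ that is measured $n_j$ times per unit time has filtering variance about $2\sigma^2\lambda_j/n_j$.
The best allocation of a total rate $n$ gives the error $2\sigma^2(\sum_j\sqrt{\lambda_j})^2/n$.
Where the strain rate is $g$, a fluid has about $(g/\nu)^{3/2}$ unstable modes per unit volume, with growth rates about $g$.
Hence $\sum_j\lambda_j$ behaves like the uncontrolled quantity $\nu^{-3/2}\int g^{5/2}$, whereas
\[
\sum_j\sqrt{\lambda_j}\ \approx\ \nu^{-3/2}\int g^2 .
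\]
The design cost therefore scales exactly like the square of the dissipation.
To turn this into a theorem one must handle advection, pressure, the exchange of error between scales, nonlinearity, and the fact that $g$ is unknown.

\subsection*{Contributions}
\begin{itemize}
\item We construct finitely many measurements that capture all error growth not absorbed by viscosity, at a total cost proportional to the instantaneous dissipation (Theorem~\ref{thm:select}).
\item We give a policy and observer with error at most $C\sigma^2\eps^2/(\nu^5n)$ for the nonlinear system, uniformly in the horizon and the ambient dimension (Theorem~\ref{thm:upper} and Corollary~\ref{cor:galerkin}).
\item We prove that no adaptive policy improves this order, and that every nonadaptive policy loses a factor of order at least $\Rey$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{PROBLEM FORMULATION}

This section specifies the dynamics, the admissible policies and two versions of the design problem.
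The letters $c$ and $C$ denote positive absolute constants whose values may change.

\paragraph{System Model}
Let $\T^3=\R^3/\Z^3$, with spatial variable $z$.
Let $H$ be the space of divergence-free fields in $L^2(\T^3;\R^3)$, constants included.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|v\|_s=\|(1-\Delta)^{s/2}v\|$.
For $0<K\le\infty$, let $P_K$ be the orthogonal projection of $L^2$ onto the space $H_K$ of fields in $H$ whose wavevectors, taken in $2\pi\Z^3$, have length at most $K$.
With $B(a,b)=(a\cdot\nabla)b$, the state $x(t)\in H_K$ obeys
\begin{equation}\label{eq:ns}
\dot x=\nu\Delta x-P_KB(x,x)+f(t).
\end{equation}
The viscosity $\nu>0$ and the force $f(t)\in H_K$ are known, and the initial state is not.
The case $K=\infty$ is the Navier--Stokes system.
For $K<\infty$, Equation~\eqref{eq:ns} is an ordinary differential equation whose dimension grows like $K^3$.

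A pair $(f,x)$ is \emph{$R$-bounded} on $[0,T]$ if $x\in C([0,T];H_K)$ solves \eqref{eq:ns} and $\|x(t)\|_1+\|f(t)\|\le R$ on $[0,T]$.
Every strong solution with a bounded force is $R$-bounded for some $R$.
The mean dissipation rate is
\[
\eps_T=\frac{\nu}{T}\int_0^T\|\nabla x(t)\|^2\,dt .
\]
Integration by parts and the embedding $H^1\subset L^6$ give, for divergence-free $a$,
\begin{equation}\label{eq:bilinear}
\|B(a,b)\|_{-2}\le C\min\{\|a\|_{L^3}\|b\|,\ \|a\|\,\|b\|_{L^3}\}.
\end{equation}

\paragraph{Measurement Family}
We use the Gaussian case of the model of \citet{naumer}, and let the policy choose the times as well.
The observations are
\[
y_i=\ip{u_i}{x(t_i)}+\sigma\xi_i,\qquad u_i\in H,\quad\|u_i\|\le1,\qquad 0\le t_1\le t_2\le\cdots,
\]
where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian variables.
A \emph{policy} chooses $(t_i,u_i)$ as a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed.
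It also outputs an estimate $\hat x(t)$ based on the seed and the observations made strictly before $t$.
It may use $f$, $\nu$, $\sigma$ and $K$.
The policy is \emph{nonadaptive} if the pairs $(t_i,u_i)$ do not depend on the observations.
Measuring along random unit vectors, the baseline of \citet{naumer}, is an example.

\paragraph{Measurement Optimization}
Let $N_T$ be the number of measurements in $[0,T]$.
Allowing a start-up time $\tau>0$, define the measurement rate and the error by
\[
n_T=\frac{\E N_T}{T},\qquad
\mathcal E_T=\frac1T\int_\tau^T\E\|x(t)-\hat x(t)\|^2\,dt .
\]
The cost is thus the actual mean squared error of the nonlinear problem, in place of its Cram\'er--Rao bound.

\begin{problem}[Average Cost Design]\label{prob:avg}
Make $\limsup_{T\to\infty}\mathcal E_T$ small for a given value of $\limsup_{T\to\infty}n_T$, with a guarantee that does not deteriorate as $K\to\infty$.
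\end{problem}

\begin{problem}[Minimax Design]\label{prob:minimax}
Let $K=\infty$, fix $\eps,T,R>0$, and let $\tau=(\nu/\eps)^{1/2}$ be the Kolmogorov time.
Let $\mathcal S$ be the class of $R$-bounded pairs on $[0,T]$ with $\eps_T\le\eps$.
Determine
\[
\mathcal R_n=\inf\ \sup_{(f,x)\in\mathcal S}\mathcal E_T,
\]
where the infimum is over policies with $n_T\le n$ for every pair in $\mathcal S$.
Compare it with the infimum $\mathcal R_n^{\mathrm{fix}}$ over nonadaptive policies.
\end{problem}

\section{DIMENSIONALITY REDUCTION}\label{sec:reduce}

In this section we choose measurements for the dynamics linearized at a given field $p$.
Section~\ref{sec:est} supplies $p$ from the data.
All proofs are in the appendix.

\subsection{Error Growth in a Weak Norm}

We measure an error $w$ by $\|w\|_{-1}^2$, because viscosity dissipates this quantity at a rate proportional to the cost $\|w\|^2$.
Negative norms of differences of solutions are also used by \citet{cheskidov} and \citet{konen}.
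For smooth $p\in H$ and $\alpha\ge0$, define a linear operator on $H$ by
\[
S_{p,\alpha}w=\alpha w-(w\cdot\nabla)p-\sum_{j,k=1}^3(\partial_jp_k)\,\partial_j\partial_k(1-\Delta)^{-1}w .
\]

\begin{lemma}[Proof: See Appendix~\ref{app:identity}]\label{lem:identity}
For smooth $w\in H$ and $\zeta=(1-\Delta)^{-1}w$,
\[
\ip{\zeta}{\nu\Delta w-B(p,w)-B(w,p)}+(\alpha-\nu)\|w\|_{-1}^2
=-\nu\|w\|^2+\ip{\zeta}{S_{p,\alpha}w}.
\]
\end{lemma}

The operator $S_{p,\alpha}$ contains $\nabla p$ but not $p$, so the sweeping of small eddies by large ones carries no cost.
The parameter $\alpha$ will be used to forget the initial error.

\subsection{Selecting the Measurements}

An observer that measures $\ip{u_q}{w}$ and responds along a field $a_q$ removes $a_q\ip{u_q}{w}$ from the error dynamics.
If it does so $n_q$ times per unit time, noise enters $\|w\|_{-1}^2$ at rate $\sigma^2\|a_q\|_{-1}^2/n_q$.
The best allocation is $n_q\propto\|a_q\|_{-1}$, so the quantity to control is $\sum_q\|a_q\|_{-1}$.

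\begin{theorem}[Proof: See Appendix~\ref{app:select}]\label{thm:select}
For smooth $p\in H$ and $\alpha\ge0$, there is an explicit finite family of unit vectors $u_q\in H$ and nonzero fields $a_q\in L^2$, depending measurably on $(p,\alpha)$, such that
\begin{align}
\Big\|S_{p,\alpha}w-\sum_qa_q\ip{u_q}{w}\Big\|_{-2}&\le\frac\nu8\|w\|\qquad\text{for all }w\in H,\label{eq:approx}\\
\Gamma:=\sum_q\|a_q\|_{-1}&\le\frac C\nu\big(\alpha^2+\|\nabla p\|^2\big).\label{eq:cost}
\end{align}
\end{theorem}

The selected measurements are wavelet coefficients of $S_{p,\alpha}w$.
A coefficient is selected when a nearby dyadic cube of the same scale has local Reynolds number above a fixed threshold.
Thresholding on dyadic cubes is classical in spectral estimates \citep{birman,fefferman}.
The essential feature here is that the costs sum geometrically across scales, so \eqref{eq:cost} loses no logarithm, however concentrated $\nabla p$ may be.

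\section{STATE ESTIMATION}\label{sec:est}

The policy has one intensity parameter $\gamma>1$.
A vanishing fraction of the measurements produces a rough pilot estimate $p(t)$.
The pilot directs the remaining measurements, which drive an observer $m(t)$.
Set
\[
\kappa=\gamma^{1/40},\quad t_*=\gamma^{-1/7},\quad \Pi=P_{\min(\gamma,K)},\quad
\rho(t)=\min(1,t/\tau)^4,\quad \alpha(t)=\nu+\frac{\rho'(t)}{\rho(t)}.
\]

\paragraph{Pilot}
Divide time into blocks of length $\gamma^{-1/4}$.
In each block, measure every vector of an orthonormal basis of $H_{\min(\kappa,K)}$ exactly $\lceil\gamma^{1/2}\rceil$ times, at deterministic times.
Let $\bar p$ be the field whose coordinates are the sample means.
During the next block, put $p(t)=\bar p$ if $\|\bar p\|_1\le\kappa$, and $p(t)=0$ otherwise.

\paragraph{Selection}
For $t\ge t_*$, let $(a_q,u_q)$ be the family of Theorem~\ref{thm:select} for $(p(t),\alpha(t))$.
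Measure $u_q$ at Poisson times with intensity
\[
n_q(t)=\gamma\rho(t)\|a_q\|_{-1}.
\]

\paragraph{Observer}
Let $\pi$ be the nearest-point projection, in $L^2$, onto the closed convex set $\{v\in\Pi H:\|v\|_{L^3}\le c_1\nu\}$, and put $B_*(v)=B(\pi v,\pi v)$.
Since $\pi$ is $1$-Lipschitz, \eqref{eq:bilinear} lets us fix the absolute constant $c_1>0$ so that
\begin{equation}\label{eq:lip}
\|B_*(v)-B_*(v')\|_{-2}\le\frac\nu8\|v-v'\|.
\end{equation}
Put $m=0$ until time $t_*$. Afterwards, between measurements, solve
\begin{equation}\label{eq:observer}
\dot m=\nu\Delta m-\Pi\big[B(p,m)+B(m,p)-B(p,p)+B_*(m-p)\big]+\Pi f.
\end{equation}
When a selected measurement $u_q$ returns the value $y$, update
\begin{equation}\label{eq:jump}
m\leftarrow m+n_q^{-1}\big(y-\ip{u_q}{m}\big)\,\Pi a_q .
\end{equation}
The estimate is $\hat x(t)=m(t-)$.
The policy does not use $R$, $T$ or the dissipation rate.

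\begin{lemma}[Proof: See Appendix~\ref{app:pilot}]\label{lem:pilot}
Let $(f,x)$ be $R$-bounded on $[0,T]$, and let $\gamma$ be large in terms of $\nu,\sigma,R$. For $t_*\le t\le T$,
\[
\mathbb P\big(\|\Pi x(t)-p(t)\|_{L^3}>c_1\nu\big)\le\gamma^{-3},\qquad
\E\|\nabla p(t)\|^2\le2\|\nabla x(t)\|^2+\nu^2 .
\]
\end{lemma}

\begin{theorem}[Proof: See Appendix~\ref{app:upper}]\label{thm:upper}
There is an absolute constant $C$ with the following property.
Given $\nu,\sigma,\tau,R>0$, there is $\gamma_0$ such that for all $\gamma\ge\gamma_0$, all $K\le\infty$, all $T\ge\tau$ and all $R$-bounded pairs on $[0,T]$, the policy above satisfies
\[
n_T\le C\gamma D,\qquad \mathcal E_T\le\frac{C\sigma^2D}{\gamma\nu},\qquad
\text{where}\quad D=\frac{\eps_T}{\nu^2}+\nu+\frac1{\nu\tau T}.
\]
\end{theorem}

The regularity bound $R$ affects only the threshold $\gamma_0$.
That threshold does not depend on $T$, so we may let $T\to\infty$.
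This settles Problem~\ref{prob:avg} with no assumption on the attractor.

\begin{corollary}[Proof: See Appendix~\ref{app:galerkin}]\label{cor:galerkin}
Let $K<\infty$, and let $f$ be constant in time with zero spatial mean.
Put $\bar\eps=\limsup_{T\to\infty}\eps_T$ and $\mathsf{Gr}=\nu^{-2}\|(-\Delta)^{-1/2}f\|$.
For every initial state and all sufficiently large $\gamma$,
\[
\Big(\limsup_{T\to\infty}n_T\Big)\Big(\limsup_{T\to\infty}\mathcal E_T\Big)
\le\frac{C\sigma^2(\bar\eps+\nu^3)^2}{\nu^5}\le C\sigma^2\nu\,(1+\mathsf{Gr}^2)^2 .
\]
\end{corollary}

\section{OPTIMALITY AND THE VALUE OF ADAPTATION}\label{sec:lower}

The lower bounds come from thin jets.
A jet of width $r$ has many growing perturbations, and a measurement chosen without knowledge of its position overlaps them very little.
Throughout this section $K=\infty$ and $\bar w_j=w_j/\|w_j\|$.

\begin{lemma}[Proof: See Appendix~\ref{app:jet}]\label{lem:jet}
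There are a real function $b\in C_c^\infty(-2,2)$ and constants $r_0,c,C>0$ such that the following holds for $0<r\le r_0$.
Let $b_r$ be the $1$-periodic extension of $\nu r^{-1}b(\cdot/r)$.
The linearization of \eqref{eq:ns} at $b_r(z_3)\be_1$ has $d\ge cr^{-2}$ smooth solutions $w_1,\dots,w_d$ that are pairwise orthogonal at each time and satisfy
\begin{gather}
\|w_j(t)\|=e^{\lambda_jt},\qquad\lambda_j\ge\lambda:=c\nu r^{-2},\notag\\
\int_0^1\sum_{j=1}^d\ip{u}{\bar w_j(t,\cdot-s\be_3)}^2\,ds\le Cr\|u\|^2\qquad\text{for all }u\in H.\label{eq:overlap}
\end{gather}
\end{lemma}

The next lemma converts growing perturbations into estimation error.
It uses the two-point method of Le Cam and Assouad \citep[Ch.~2]{tsybakov}; see \citet{arias} for related bounds in static adaptive sensing.

\begin{lemma}[Proof: See Appendix~\ref{app:info}]\label{lem:info}
Let $w_1,\dots,w_d\in C([0,T];H)$ be pairwise orthogonal at each time, with $\|w_j(t)\|=e^{\lambda_jt}$ and $\lambda_j\ge\lambda>0$.
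Let $x_\theta$, $\theta\in[-\delta,\delta]^d$, be a $C^1$ family of trajectories with a common force.
Suppose that $\|\partial_{\theta_j}x_\theta(t)-w_j(t)\|\le\eta$ for all $\theta,j,t$, where $0<\eta\le1/2$.
Let $n\ge\sigma^2/(4\delta^2\eta^2T)$, and consider a policy with $n_T\le n$ for every $\theta$.
If, with $\theta$ uniformly distributed,
\begin{equation}\label{eq:chi}
\E\sum_{t_i\le T}\sum_{j=1}^d\ip{u_i}{\bar w_j(t_i)}^2\le\chi nT,
\end{equation}
then
\[
\frac1T\int_{T/2}^T\E\|x_\theta(t)-\hat x(t)\|^2\,dt\ge\frac{\sigma^2}{512\,n}\cdot\frac{d^2}{\chi/\lambda+d\eta^2T}.
\]
\end{lemma}

Together with Theorem~\ref{thm:upper}, these lemmas give the main result, which solves Problem~\ref{prob:minimax}.

\begin{theorem}[Proof: See Appendix~\ref{app:main}]\label{thm:main}
There are absolute constants $c,C,\Rey_0>0$ such that the following holds.
Suppose that $\Rey=\eps^{1/3}/\nu\ge\Rey_0$, that $T\ge2(\nu/\eps)^{1/2}$, and that $R$ is sufficiently large in terms of $\nu,\eps,T$. Then
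\[
c\,\frac{\sigma^2\eps^2}{\nu^5}\le\liminf_{n\to\infty}n\mathcal R_n\le\limsup_{n\to\infty}n\mathcal R_n\le C\,\frac{\sigma^2\eps^2}{\nu^5},
\]
whereas
\[
\liminf_{n\to\infty}n\mathcal R_n^{\mathrm{fix}}\ge c\,\Rey\,\frac{\sigma^2\eps^2}{\nu^5}.
\]
\end{theorem}

The constants do not depend on $T$.
The lower bounds therefore reflect a persistent cost of instability, which does not fade as data accumulate.

\section{CONCLUSION}

For three-dimensional incompressible flow, the ambient dimension drops out of the optimal tracking error, and the squared dissipation rate takes its place.
In units of $\sigma^2\nu/n$, the minimax error is of order $\Rey^6$ with adaptive selection and of order at least $\Rey^7$ without it.

The results have several limits.
They concern large measurement rates, and the required rate depends on an $H^1$ bound for the trajectory.
For the untruncated equations we treat strong solutions, and we do not know whether the same error is attainable through a singularity.
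The cost is the error in the current state given earlier data, and no claim is made about forecasts at a positive lead time.
The lower bounds are worst-case statements on each finite horizon and use specially chosen forces.
The nonadaptive one also uses a large unknown mean velocity, and we do not claim that its exponent is sharp.

\appendix
\section*{APPENDIX}

Appendix~\ref{app:A} constructs the measurements, Appendix~\ref{app:B} analyzes the observer, and Appendix~\ref{app:C} proves the lower bounds and the main theorem.

\section{PROOFS FOR SECTION \ref{sec:reduce}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:identity}}\label{app:identity}

Since $\Delta\zeta=\zeta-w$ and $\ip{\zeta}{w}=\|w\|_{-1}^2$, we have $\ip{\zeta}{\nu\Delta w}=\nu\|w\|_{-1}^2-\nu\|w\|^2$.
For the advection term, substitute $w=\zeta-\Delta\zeta$ and sum over repeated indices.
Because $p$ is divergence-free, $\int p\cdot\nabla|\zeta|^2=\int p\cdot\nabla|\nabla\zeta|^2=0$. Hence
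\[
\ip{\zeta}{B(p,w)}=\int p_k\,\partial_k\zeta_i\,\Delta\zeta_i
=-\int\partial_jp_k\,\partial_k\zeta_i\,\partial_j\zeta_i
=\int\zeta_i\,\partial_jp_k\,\partial_j\partial_k\zeta_i .
\]
The last step integrates by parts in $z_k$ and uses $\partial_k\partial_jp_k=0$.
Adding the remaining terms gives the identity. \qed

\subsection{Proof of Theorem \ref{thm:select}}\label{app:select}

Write $S=S_{p,\alpha}$ and $g=\alpha+|\nabla p|$.
For $w\in H$, put $h=|w|+|\nabla^2(1-\Delta)^{-1}w|$.
Then $|Sw|\le gh$ pointwise, and $\|h\|\le2\|w\|$.

\paragraph{Wavelets}
Let $(\psi_q)$ be an orthonormal basis of $L^2(\T^3;\R^3)$ made of periodized, compactly supported $C^3$ wavelets in each component, together with the constants.
Each $\psi_q$ has a scale $r_q\in\{1,\frac12,\frac14,\dots\}$.
We use the following standard properties \citep[Ch.~3]{meyer}.
\begin{enumerate}
\item We have $|\psi_q|\le Cr_q^{-3/2}$.
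\item The support of $\psi_q$ is covered by a set $\mathcal C_q$ of at most $C$ dyadic cubes of side $r_q$, and each dyadic cube belongs to at most $C$ of these sets.
\item For $|s|\le2$, the quantities $\|v\|_s^2$ and $\sum_qr_q^{-2s}\ip{v}{\psi_q}^2$ agree up to absolute constants.
\end{enumerate}

\paragraph{Construction}
For a dyadic cube $Q$ of side $r_Q$, put $\mu(Q)=\int_Qg^2$ and $\beta(Q)=r_Q\mu(Q)$.
Let $\delta=c_0\nu$, with the absolute constant $c_0$ chosen below.
Call $Q$ \emph{heavy} if $\beta(Q)>\delta^2$, and \emph{light} otherwise.
Passing from a cube to its parent at least doubles $\beta$.
Summing geometric series along the cubes that contain a point $z$ therefore gives
\begin{equation}\label{eq:chain}
\sum_{Q\ni z,\ Q\text{ light}}\beta(Q)\le2\delta^2,\qquad
\sum_{Q\ni z,\ Q\text{ heavy}}\beta(Q)^{-1/2}\le\frac4\delta .
\end{equation}
Call $q$ \emph{active} if $\mathcal C_q$ contains a heavy cube.
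Heavy cubes satisfy $r_Q\|g\|^2>\delta^2$, so only finitely many indices are active.
For every $q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coef}
|\ip{Sw}{\psi_q}|\le Cr_q^{-3/2}\sum_{Q\in\mathcal C_q}\mu(Q)^{1/2}\|h\|_{L^2(Q)} .
\end{equation}
By the Riesz representation theorem, $\ip{Sw}{\psi_q}=s_q\ip{u_q}{w}$ for a unit vector $u_q\in H$ and a number
\[
0\le s_q\le Cr_q^{-3/2}\max_{Q\in\mathcal C_q}\mu(Q)^{1/2}.
\]
Our family consists of $u_q$ and $a_q=s_q\psi_q$ for the active indices with $s_q>0$.
The vector $s_qu_q$ is linear in $(p,\alpha)$ and $\beta(Q)$ is continuous in $(p,\alpha)$, so the family is measurable.

\paragraph{Approximation}
The remainder in \eqref{eq:approx} is the part of the wavelet expansion of $Sw$ with inactive indices.
For these indices every cube of $\mathcal C_q$ is light.
By \eqref{eq:coef} and \eqref{eq:chain}, the squared $H^{-2}$ norm of the remainder is at most
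\[
C\sum_{q\text{ inactive}}r_q^4\ip{Sw}{\psi_q}^2
\le C\sum_{Q\text{ light}}\beta(Q)\int_Qh^2\le C\delta^2\|w\|^2 .
\]
This proves \eqref{eq:approx} once $c_0$ is small.

\paragraph{Cost}
For an active index, the maximum in the bound on $s_q$ is attained at a heavy cube.
Since $\|\psi_q\|_{-1}\le Cr_q$, the second part of \eqref{eq:chain} gives
\[
\Gamma\le C\sum_{Q\text{ heavy}}r_Q^{-1/2}\mu(Q)^{1/2}
=C\sum_{Q\text{ heavy}}\beta(Q)^{-1/2}\int_Qg^2\le\frac C\delta\|g\|^2 .
\]
This proves \eqref{eq:cost}. \qed

\section{PROOFS FOR SECTION \ref{sec:est}}\label{app:B}

Here $C_*$ denotes constants that depend only on $\nu,\sigma,\tau,R$, and $\gamma$ is taken large in terms of the same quantities.
In particular, $\gamma^{-1/4}\le t_*\le\tau$.
Neither $C_*$ nor the required size of $\gamma$ depends on $K$ or $T$.

\subsection{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

Equation~\eqref{eq:ns} and the embedding $H^1\subset L^4$ give $\|\dot x\|_{-1}\le\nu R+CR^2+R$.
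There are at most $C\kappa^3$ pilot basis vectors, each of $H^1$ norm at most $C\kappa$.
The samples used at time $t$ are at most $2\gamma^{-1/4}$ old.
As an estimate of the corresponding coordinate of $x(t)$, each sample mean therefore has bias at most $C(\nu R+R^2+R)\kappa\gamma^{-1/4}\le\gamma^{-1/8}$.
Its noise is Gaussian with variance at most $\sigma^2\gamma^{-1/2}$.
Thus all coordinate errors are at most $2\gamma^{-1/8}$, except on an event of probability at most
\[
C\kappa^3\exp\big(-\gamma^{1/4}/(2\sigma^2)\big)\le\gamma^{-3}.
\]
Off this event,
\[
\|\bar p-P_\kappa x(t)\|_1\le C\kappa^{5/2}\gamma^{-1/8}=C\gamma^{-1/16}.
\]
Then $\|\bar p\|_1\le R+1\le\kappa$, so $p(t)=\bar p$.
The embedding $H^{1/2}\subset L^3$ now gives
\[
\|\Pi x-p\|_{L^3}\le CR\kappa^{-1/2}+C\gamma^{-1/16}\le c_1\nu .
\]
Since $\|p\|_1\le\kappa$ always holds, we also have
$\E\|\nabla p\|^2\le2\|\nabla x\|^2+C\gamma^{-1/8}+\kappa^2\gamma^{-3}\le2\|\nabla x\|^2+\nu^2$. \qed

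\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For $t\ge t_*$ we have $\alpha\le\nu+4\gamma^{1/7}$ and $1/\rho\le C_*\gamma^{4/7}$.
By \eqref{eq:cost} and $\|p\|_1\le\kappa$, the bounds
\begin{equation}\label{eq:crude}
\Gamma\le C_*\gamma^{2/7},\qquad\frac{\Gamma}{\gamma\rho}\le C_*\gamma^{-1/7}\le\frac\nu4
\end{equation}
hold for every realization.
The observer lives in the finite-dimensional space $\Pi H$.
Its drift is globally Lipschitz, its total jump intensity $\gamma\rho\Gamma$ is bounded, and its gains satisfy $\|n_q^{-1}\Pi a_q\|_{-1}\le1/(\gamma\rho)$.
It is therefore well defined and has finite second moments, and Dynkin's formula applies to quadratic functions.

\paragraph{Error Equation}
Put
\[
w=\Pi x-m,\qquad v=\Pi x-p,\qquad x^\perp=x-\Pi x,\qquad\zeta=(1-\Delta)^{-1}w.
\]
Then $\|x^\perp\|\le R/\gamma$, $\Pi\zeta=\zeta$ and $\|\zeta\|_2=\|w\|$.
We have $B(\Pi x,\Pi x)=B(p,\Pi x)+B(\Pi x,p)-B(p,p)+B(v,v)$.
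Subtracting \eqref{eq:observer} from the projection of \eqref{eq:ns} shows that, between jumps,
\[
\dot w=\nu\Delta w-\Pi\big[B(p,w)+B(w,p)+B_*(v)-B_*(v-w)+\Xi\big],
\]
where
\[
\Xi=\big[B(x,x)-B(\Pi x,\Pi x)\big]+\big[B(v,v)-B_*(v)\big].
\]
By \eqref{eq:bilinear}, the first bracket has $H^{-2}$ norm at most $CR^2/\gamma$, and the second has $H^{-2}$ norm at most $C_*\kappa^2$.
By Lemma~\ref{lem:pilot}, the second vanishes with probability at least $1-\gamma^{-3}$.
Hence $\E\|\Xi\|_{-2}^2\le C_*\gamma^{-2}$.
Together with \eqref{eq:crude}, this shows that
\begin{equation}\label{eq:defect}
Z:=\Xi+\sum_qa_q\ip{u_q}{x^\perp}\qquad\text{satisfies}\qquad\E\|Z\|_{-2}^2\le C_*\gamma^{-10/7}.
\end{equation}

\paragraph{Differential Inequality}
A jump \eqref{eq:jump} has innovation $Y=\ip{u_q}{w+x^\perp}+\sigma\xi$ and changes $\|w\|_{-1}^2$ by
\[
-2n_q^{-1}Y\ip{\zeta}{a_q}+n_q^{-2}Y^2\|\Pi a_q\|_{-1}^2 .
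\]
Multiply by the intensity $n_q$, average over $\xi$, and sum over $q$, using $\sum_qn_q^{-1}\|a_q\|_{-1}^2=\Gamma/(\gamma\rho)$.
Put $\Phi=\rho^2\,\E\|w\|_{-1}^2$.
Since $\rho'/\rho=\alpha-\nu$, Lemma~\ref{lem:identity} gives, for almost every $t\in[t_*,T]$,
\begin{align*}
\Phi'\le\rho^2\,\E\Big[&-2\nu\|w\|^2
+2\Big\langle\zeta,\ S_{p,\alpha}w-\sum_qa_q\ip{u_q}{w}\Big\rangle
-2\ip{\zeta}{B_*(v)-B_*(v-w)}\\
&-2\ip{\zeta}{Z}
+\frac{\Gamma}{\gamma\rho}\big(\|w\|^2+\|x^\perp\|^2+\sigma^2\big)\Big].
\end{align*}
The second and third terms are each at most $\frac\nu4\|w\|^2$, by \eqref{eq:approx} and \eqref{eq:lip}.
The fourth is at most $\frac\nu4\|w\|^2+\frac4\nu\|Z\|_{-2}^2$.
Since $\|x^\perp\|\le\sigma$ for large $\gamma$, the last is at most $\frac\nu4\|w\|^2+2\sigma^2\Gamma/(\gamma\rho)$, by \eqref{eq:crude}.
With \eqref{eq:defect}, we obtain
\begin{equation}\label{eq:diff}
\Phi'+\nu\rho^2\,\E\|w\|^2\le\frac{2\sigma^2}{\gamma}\,\rho\,\E\Gamma+C_*\gamma^{-10/7}.
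\end{equation}

\paragraph{Integration}
The initial value satisfies $\Phi(t_*)\le(t_*/\tau)^8R^2\le C_*\gamma^{-8/7}$.
Moreover, $\int_0^\tau\rho(t)(4/t)^2\,dt=16/(3\tau)$.
Thus \eqref{eq:cost} and Lemma~\ref{lem:pilot} give
\begin{equation}\label{eq:total}
\int_{t_*}^T\rho\,\E\Gamma\,dt\le\frac C\nu\Big(\int_0^T\|\nabla x\|^2dt+\nu^2T+\frac1\tau\Big)=CTD .
\end{equation}
Integrate \eqref{eq:diff}, recalling that $\rho=1$ after time $\tau$ and that $T\ge\tau$.
Since $\|x-m\|^2=\|w\|^2+\|x^\perp\|^2$, we find
\[
\mathcal E_T\le\frac{C\sigma^2D}{\gamma\nu}+C_*\gamma^{-8/7}.
\]
As $D\ge\nu$, the first term absorbs the second for large $\gamma$.

The expected number of selected measurements is $\gamma\int_{t_*}^T\rho\,\E\Gamma\,dt$, which is at most $C\gamma TD$ by \eqref{eq:total}.
The pilot uses at most $CT\kappa^3\gamma^{3/4}=CT\gamma^{33/40}$ measurements, and this is at most $\gamma\nu T\le\gamma TD$ for large $\gamma$. \qed

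\subsection{Proof of Corollary \ref{cor:galerkin}}\label{app:galerkin}

The spatial mean of $x$ is conserved, and the energy identity gives
\[
\frac{d}{dt}\|x\|^2+\nu\|\nabla x\|^2\le\nu^{-1}\|(-\Delta)^{-1/2}f\|^2=\nu^3\,\mathsf{Gr}^2 .
\]
By Poincar\'e's inequality, the trajectory is bounded in $H_K$.
This space is finite-dimensional, so the pair is $R$-bounded on every $[0,T]$ for a single $R$.
Averaging the inequality in time gives $\bar\eps\le\nu^3\mathsf{Gr}^2$.
Now let $T\to\infty$ in the two bounds of Theorem~\ref{thm:upper} and multiply them. \qed

\section{PROOFS FOR SECTION \ref{sec:lower}}\label{app:C}

\subsection{Proof of Lemma \ref{lem:jet}}\label{app:jet}

We start from Rayleigh's unstable triangular jet \citep{drazin} and perturb it three times.
Passing from inviscid to viscous instability by perturbation is a standard device, used for example by \citet{abc}.
We give the details because the bounds must be uniform in the period.
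In this proof $\Lambda$ is a complex spectral parameter.

\paragraph{Persistence of Fixed Points}
Let $\mathcal T(\Lambda)$ be an analytic family of compact operators on $\Re\Lambda>0$.
Suppose that $I-\mathcal T$ is invertible somewhere, and that $\mathcal T(\Lambda_*)$ has a nonzero fixed point.
By the analytic Fredholm theorem, $\|(I-\mathcal T)^{-1}\|\le M<\infty$ on the boundary of a small closed disc centered at $\Lambda_*$.
We claim that every analytic compact family $\tilde{\mathcal T}$ sufficiently close to $\mathcal T$ on the disc has a nonzero fixed point for some $\Lambda$ in the disc.
Otherwise $(I-\tilde{\mathcal T})^{-1}$ is analytic on the disc and bounded by $2M$ on its boundary, hence also at $\Lambda_*$.
A Neumann series then inverts $I-\mathcal T(\Lambda_*)$, a contradiction.
In each application below, $\|\mathcal T(\Lambda)\|\to0$ as $\Lambda\to+\infty$, so the invertibility hypothesis holds.

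For $k\in\R^2$, write $\Delta_k=\partial^2-|k|^2$, acting on functions of one variable.
The Orr--Sommerfeld equation for a profile $b$ at unit viscosity is
\begin{equation}\label{eq:os}
(\Lambda-\Delta_k)\Delta_k\phi+ik_1(b\Delta_k\phi-b''\phi)=0 .
\end{equation}
In Steps 1 and 2 we take $k=(1,0)$ and work on the line.

\paragraph{Step 1: An Inviscid Instability}
Put $\mathsf c=i\Lambda$, so that $\Im\mathsf c>0$.
For real $b\in H^1(\R)$, consider the operator
\[
\phi\mapsto\Delta_k^{-1}\Big(\frac{b''\phi}{b-\mathsf c}\Big)\qquad\text{on }H^1(\R).
\]
Since $H^1(\R)$ is an algebra, this operator depends continuously in norm on $b\in H^1$, locally uniformly in $\mathsf c$.
For $b(z)=(1-|z|)_+$ we have $b''=\delta_{-1}-2\delta_0+\delta_1$, and the operator has finite rank.
The kernel of $\Delta_k^{-1}$ is $-\frac12e^{-|z|}$.
An even fixed point therefore corresponds to values $\phi_0=\phi(0)$ and $\phi_1=\phi(\pm1)$ with
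\[
\phi_0=\frac{\phi_0}{1-\mathsf c}+\frac{e^{-1}\phi_1}{\mathsf c},\qquad
\phi_1=\frac{e^{-1}\phi_0}{1-\mathsf c}+\frac{(1+e^{-2})\phi_1}{2\mathsf c}.
\]
This system has a nonzero solution when $2\mathsf c^2-(1+e^{-2})\mathsf c+2e^{-2}=0$.
Since $1+e^{-2}<4e^{-1}$, one root has positive imaginary part.
The operator is also compact for profiles in $C_c^\infty(-2,2)$.
By persistence, some such real profile $b_1$ has a nonzero fixed point $\phi$ with $\Re\Lambda>0$.
Then $\omega=\Delta_k\phi\in L^2$ is nonzero and satisfies $(\Lambda+ib_1)\omega=ib_1''\Delta_k^{-1}\omega$.

\paragraph{Step 2: Adding Viscosity}
For $0<a\le\infty$, let $\mathcal Q_a=(\Lambda+ib_1-a^{-1}\Delta_k)^{-1}$ on $L^2(\R)$.
Its norm is at most $1/\Re\Lambda$.
For $v\in H^2$ we have $(\mathcal Q_a-\mathcal Q_\infty)v=a^{-1}\mathcal Q_a\Delta_k\mathcal Q_\infty v$.
By density, $\mathcal Q_a\to\mathcal Q_\infty$ strongly as $a\to\infty$, locally uniformly in $\Lambda$.
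The operator $ib_1''\Delta_k^{-1}$ is compact, so the products $\mathcal Q_a\,ib_1''\Delta_k^{-1}$ converge in norm.
By Step 1 and persistence, such a product has a nonzero fixed point $\omega$ for some finite $a$ and some $\Lambda$ with $\Re\Lambda>0$.
Fix $b=ab_1$.
Then $\phi=\Delta_k^{-1}\omega\in H^4(\R)$ solves \eqref{eq:os} with spectral parameter $a\Lambda$.

\paragraph{Step 3: Long Periods and Nearby Wavevectors}
The decaying fundamental solution of $(\Lambda-\Delta_k)\Delta_k$ is
\[
G(z)=\frac1\Lambda\Big(\frac{e^{-s|z|}}{2s}-\frac{e^{-|k||z|}}{2|k|}\Big),\qquad s=\sqrt{\Lambda+|k|^2},\quad\Re s>0 .
\]
Consider the operator
\[
\phi\mapsto-ik_1\,G*(b\Delta_k\phi-b''\phi)\qquad\text{on }H^2(-2,2).
\]
It maps into $H^4(-2,2)$, so it is compact.
It is analytic in $\Lambda$ and norm continuous in $k\ne0$.
The solution from Step 2 restricts to a fixed point.
This restriction is nonzero, because the same formula recovers the solution on the whole line.

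For period $\ell$, the kernel is replaced by $\sum_{j\in\Z}G(\cdot+j\ell)$.
As $\ell\to\infty$, the sum of the terms with $j\ne0$ tends to zero in $C^2[-4,4]$, locally uniformly in $(\Lambda,k)$.
Persistence now gives $\ell_0>4$, $\lambda_0>0$ and a disc $\mathcal B$ centered at $(1,0)$, of radius at most $1/2$, with the following property.
For all $\ell\ge\ell_0$ and $k\in\mathcal B$, Equation~\eqref{eq:os} with $b$ extended $\ell$-periodically has a nonzero smooth $\ell$-periodic solution with $\Re\Lambda\ge\lambda_0$.

\paragraph{Step 4: Velocity Modes}
For a horizontal wavevector $k\ne0$, a divergence-free mode is determined by its vertical velocity $\phi$ and its vertical vorticity $\omega_3$.
The linearized Navier--Stokes eigenvalue problem is equivalent to \eqref{eq:os} together with Squire's equation $(\Lambda+ik_1b-\Delta_k)\omega_3=ik_2b'\phi$.
Indeed, these equations are the vertical components of its double curl and its curl.
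Squire's equation is solvable because $\Re\Lambda>0$.

Take $\ell=1/r$ with $r\le r_0:=1/\ell_0$.
Rescale length by $r$ and time by $r^2/\nu$.
For each $k\in2\pi\Z^2$ with $rk\in\mathcal B$, we obtain an eigenmode $v_k=e^{i(k_1z_1+k_2z_2)}\varphi_k(z_3)$ on $\T^3$ with $\|\varphi_k\|=1$ and
\begin{equation}\label{eq:mode}
(\Lambda_k-\nu\Delta)v_k=-P_\infty\big(ik_1b_rv_k+b_r'(v_k)_3\be_1\big),\qquad\Re\Lambda_k\ge\lambda_0\nu r^{-2}.
\end{equation}
After decreasing $r_0$, there are at least $cr^{-2}$ such wavevectors.
They all have $k_1>0$.
The real solutions $w_k=\sqrt2\,\Re(e^{\Lambda_kt}v_k)$ are therefore pairwise orthogonal and have norms $e^{t\Re\Lambda_k}$.

It remains to prove \eqref{eq:overlap}.
A Fourier coefficient is bounded by the $L^1$ norm, and $P_\infty$ contracts each Fourier coefficient.
Thus \eqref{eq:mode} gives
\[
\sup_j|\hat\varphi_k(j)|\le\frac{|k_1|\,\|b_r\|+\|b_r'\|}{\lambda_0\nu r^{-2}}\le Cr^{1/2}.
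\]
Let $u^{(k)}(z_3)$ be the horizontal Fourier coefficient of $u$.
Parseval's identity in $s$ gives
\[
\int_0^1\ip{u}{\bar w_k(t,\cdot-s\be_3)}^2\,ds\le2\sup_j|\hat\varphi_k(j)|^2\,\|u^{(k)}\|^2\le Cr\|u^{(k)}\|^2 .
\]
Summing over $k$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}

Fix $j$ and $t\in[T/2,T]$. Set
\[
I_j(t)=\frac1n\,\E\sum_{t_i<t}\ip{u_i}{w_j(t_i)}^2+\eta^2T,\qquad s=\frac{\sigma}{2\sqrt{nI_j(t)}}.
\]
The assumption on $n$ gives $s\le\delta$.
Let $\theta'$ be $\theta$ with its $j$th coordinate increased by $s$.
The set $\Theta'$ of those $\theta$ for which $\theta'$ remains in the cube has probability at least $1/2$.

Let $\mathbb P_\theta$ be the law of the seed and the observations before $t$.
The number of these observations is an integrable stopping time, and the policy is the same for all $\theta$.
The chain rule for relative entropy gives
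\[
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})
=\frac1{2\sigma^2}\E_\theta\sum_{t_i<t}\ip{u_i}{x_{\theta'}(t_i)-x_\theta(t_i)}^2
\le\frac{s^2}{\sigma^2}\E_\theta\sum_{t_i<t}\big(\ip{u_i}{w_j(t_i)}^2+\eta^2\big).
\]
The conditional mean of this quantity over $\Theta'$ is at most $2s^2nI_j(t)/\sigma^2=1/2$.
By the Pinsker and Jensen inequalities, the total variation distance $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$ also has conditional mean at most $1/2$.

Put $g_\theta=\ip{x_\theta(t)}{\bar w_j(t)}$ and $\hat g=\ip{\hat x(t)}{\bar w_j(t)}$.
Since $\|w_j(t)\|\ge1\ge2\eta$, we have $g_{\theta'}-g_\theta\ge s\|w_j(t)\|/2$.
Integrating $(\hat g-g_\theta)^2+(\hat g-g_{\theta'})^2\ge\frac12(g_{\theta'}-g_\theta)^2$ against the minimum of the two laws gives
\[
\E_\theta(\hat g-g_\theta)^2+\E_{\theta'}(\hat g-g_{\theta'})^2
\ge\frac{s^2\|w_j(t)\|^2}{8}\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\big).
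\]
Integrating over $\Theta'$, we conclude that
\[
\E(\hat g-g_\theta)^2\ge\frac{s^2\|w_j(t)\|^2}{64}=\frac{\sigma^2}{256\,nX_j(t)},\qquad X_j(t):=\frac{I_j(t)}{\|w_j(t)\|^2}.
\]
By Bessel's inequality, $\E\|x_\theta(t)-\hat x(t)\|^2$ is at least the sum of these bounds over $j$.

The growth of $w_j$ discounts old measurements:
\[
X_j(t)\le\frac1n\,\E\sum_{t_i<t}e^{-2\lambda(t-t_i)}\ip{u_i}{\bar w_j(t_i)}^2+\eta^2T .
\]
Hence \eqref{eq:chi} gives $\int_{T/2}^T\sum_jX_j\,dt\le\frac T2(\chi/\lambda+d\eta^2T)$.
The lemma now follows from the Cauchy--Schwarz inequality in the form
\[
\Big(\int_{T/2}^T\sum_jX_j\,dt\Big)\Big(\int_{T/2}^T\sum_jX_j^{-1}\,dt\Big)\ge\frac{d^2T^2}{4}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Upper Bound}
We may assume $\Rey_0\ge1$, so that $\nu\le\eps/\nu^2$.
Also $1/(\nu\tau T)\le1/(\nu\tau^2)=\eps/\nu^2$.
Thus $D\le3\eps/\nu^2$ on $\mathcal S$.
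Apply Theorem~\ref{thm:upper} with $\gamma=n\nu^2/(3C\eps)$.
For large $n$, it gives $n_T\le n$ and $\mathcal E_T\le9C^2\sigma^2\eps^2/(\nu^5n)$ on $\mathcal S$.

\paragraph{Parameters for the Lower Bounds}
Let $b$ be the profile of Lemma~\ref{lem:jet}, and put $r=(4\|b'\|_{L^2(\R)}^2)^{1/3}/\Rey$. Then
\[
\nu\|b_r'\|^2=\nu^3r^{-3}\|b'\|_{L^2(\R)}^2=\eps/4,
\]
and $r\le r_0$ if $\Rey_0$ is large.
Take $d$, $\lambda$ and $w_j$ from that lemma, and choose $0<\eta\le1/2$ with $d\eta^2T\le r/\lambda$.
We will construct one force under which the jet can be at many different heights, depending on the initial state.

For $\|u\|\le1$ and $0\le t\le T$, define
\[
F_{u,t}(s)=\sum_{j=1}^d\ip{u}{\bar w_j(t,\cdot-s\be_3)}^2 .
\]
These $1$-periodic functions take values in $[0,1]$ and share a Lipschitz constant.
By \eqref{eq:overlap}, their means are at most $Cr$.
Weyl's differencing bound for quadratic exponential sums does not involve the linear coefficient \citep{weyl}.
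It shows that, for each integer $q\ne0$,
\[
\sup_{\vartheta\in\R}\Big|\frac1J\sum_{l=1}^Je^{2\pi iq(\sqrt2\,l^2+\vartheta l)}\Big|\to0\qquad\text{as }J\to\infty .
\]
Fej\'er sums of a fixed large degree approximate all the $F_{u,t}$ uniformly.
We can therefore fix $J$ such that
\begin{equation}\label{eq:equi}
\frac1J\sum_{l=1}^JF_{u,t}(\sqrt2\,l^2+\vartheta l)\le Cr\qquad\text{for all }\|u\|\le1,\ t\in[0,T],\ \vartheta\in\R.
\end{equation}

\paragraph{One Force with Many Jets}
For a large speed $V$, put $s_l(t)=\sqrt2\,l^2+lVt$ and
\[
f(t,z)=-\nu\sum_{l=1}^Jb_r''\big(z_3-s_l(t)\big)\be_1 .
\]
Direct substitution shows that each field
\[
x^l(t,z)=lV\be_3+\big[b_r+\tilde b_l(t,\cdot)\big]\big(z_3-s_l(t)\big)\,\be_1
\]
solves \eqref{eq:ns} with this force, where
\[
(\partial_t-\nu\partial^2)\tilde b_l=-\nu\sum_{l'\ne l}b_r''\big(\cdot+s_l(t)-s_{l'}(t)\big),\qquad\tilde b_l(0,\cdot)=0 .
\]
The right side has zero spatial mean.
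For $j\ne0$, the $j$th Fourier coefficient of each of its terms oscillates in time with frequency at least $V$ in absolute value.
By Duhamel's formula, the $j$th coefficient of $\tilde b_l$ has modulus at most $2J\nu|\widehat{b_r''}(j)|/V$.
Thus $\tilde b_l\to0$ in every Sobolev norm as $V\to\infty$, uniformly in time.

Put $w_j^l(t)=w_j(t,\cdot-s_l(t)\be_3)$.
In the frame moving with velocity $lV\be_3$, the linearization at $x^l$ becomes the linearization at the shear flow $(b_r+\tilde b_l)\be_1$.
By the $L^2$ energy estimate and Gr\"onwall's inequality, we can fix $V$ so large that, for all $j$ and $l$, the linearized solution along $x^l$ with initial value $w_j^l(0)$ stays within $\eta/2$ of $w_j^l$ on $[0,T]$.
We also take $V$ large enough that each $x^l$ has $\eps_T\le\eps/2$.

We now use a standard fact \citep[Ch.~6]{sell}.
For a smooth force, the initial states in $H\cap H^1$ that have a strong solution on $[0,T]$ form an open set.
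On this set the solution map into $C([0,T];H^1)$ is $C^1$, and its derivative solves the linearized equation.
Let $x_\theta^l$ be the solution with initial state $x^l(0)+\sum_j\theta_jw_j^l(0)$.
For some $\delta>0$, all $l$ and all $\theta\in[-\delta,\delta]^d$, this solution exists on $[0,T]$ and satisfies
\[
\eps_T\le\eps,\qquad\|\partial_{\theta_j}x_\theta^l(t)-w_j^l(t)\|\le\eta .
\]
All choices so far depend only on $\nu,\eps,T$.
Hence the pairs $(f,x_\theta^l)$ all belong to $\mathcal S$ once $R$ is large in terms of these quantities.
Since $T/2\ge\tau$, Lemma~\ref{lem:info} bounds $\sup_{\mathcal S}\mathcal E_T$ from below for all large $n$, uniformly over policies.

\paragraph{Adaptive Policies}
Use the family with $l=1$.
By Bessel's inequality, \eqref{eq:chi} holds with $\chi=1$ for every admissible policy.
Therefore
\[
n\mathcal R_n\ge c\sigma^2d^2\lambda\ge c\sigma^2\nu r^{-6}\ge c\sigma^2\nu\,\Rey^6=c\,\frac{\sigma^2\eps^2}{\nu^5}.
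\]

\paragraph{Nonadaptive Policies}
All the trajectories have the same force, so the law of the design $(t_i,u_i)$ depends on neither $l$ nor $\theta$.
By \eqref{eq:equi} with $\vartheta=Vt_i$,
\[
\frac1J\sum_{l=1}^J\E\sum_{t_i\le T}F_{u_i,t_i}\big(s_l(t_i)\big)\le CrnT .
\]
For at least one $l$, the family $x_\theta^l$ therefore satisfies \eqref{eq:chi} with $\chi=Cr$.
Applying Lemma~\ref{lem:info} to that family gives
\[
n\mathcal R_n^{\mathrm{fix}}\ge\frac{c\sigma^2d^2\lambda}{r}\ge c\sigma^2\nu\,\Rey^7=c\,\Rey\,\frac{\sigma^2\eps^2}{\nu^5}.
\]
\qed

\end{document}
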